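# ON FRACTIONALLY CONVEX *M*-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

In the symmetric location problem, the convexity of $M$ and the unimodality of the density can each be given an order between 0 and 1. Subject to conditions of strictness and integrability, the $M$-estimator is consistent if the orders add up to 1 or more. For positive orders adding up to exactly 1, neither class can be enlarged. In particular, the Cauchy $M$-estimator is consistent, for every tuning constant, whenever the density is a marginal of a rotation-invariant law in the plane; no bounded $M$ has this property. An extension to elliptical densities is given.

*AMS subject classifications.* Primary 62F35; secondary 60E15, 26A33.

*Key words and phrases.* $M$-estimators, consistency, unimodality, fractional integrals.

## 1. Introduction.

Let $X, X_1,X_2,\dots$ be independent, with an unknown density $f$ symmetric about 0. The statistician sees $\theta+X_i$ and wants $\theta$; by equivariance, we may put $\theta=0$. In everything that follows,

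(1.1) $M$ is continuous, even, nondecreasing on $[0,\infty)$ and not constant, and $M(0)=0$.

Write $\psi=M'$ where this exists. An $M$-estimate is a global minimizer of

$$S_n(t)=\sum_{i=1}^n M\Big(\frac{X_i-t}{s_n}\Big).\tag{1.2}$$

The scale $s_n$ is typically a tuning constant times the median absolute deviation (MAD). Call the estimator *consistent* if, almost surely, the whole set of minimizers converges to 0.

Freedman and Diaconis (1982) showed that consistency can fail for the Cauchy likelihood and for Tukey's biweight. They also gave two sufficient conditions. Apart from strictness and integrability, it is enough that $M$ be convex, as in Huber (1964), or that $f$ be unimodal, meaning nonincreasing on $[0,\infty)$. Their suggestion that a large tuning constant could serve instead was justified by Mizera (1994). Work that covers all tuning constants has generally kept some form of unimodality, in the tradition of Anderson (1955): see Davies (1987), Tatsuoka and Tyler (2000), and Chacón and Fernández Serrano (2024).

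One of the two conditions puts the whole burden on $M$, and the other puts it on $f$. Can the burden be shared? For instance, is there a sense in which a half-convex $M$ is consistent for every half-unimodal $f$? This paper shows that there is, and finds the exact rate of exchange. We know of no earlier result of this kind.

Let $y_+^c$ be $y^c$ for $y>0$, and 0 otherwise. For $0<a\le1$, say that $M$ is *convex of order* $a$ if it is locally absolutely continuous and, for some measure $\mu$ on $[0,\infty)$,

$$\psi(x)=\int (x^2-r^2)_+^{a-1}\,\mu(dr)\qquad\text{for almost all }x>0.\tag{1.3}$$

If $\mu$ has support $[0,\infty)$, say that $M$ is *strictly* convex of order $a$. For $0<b\le 1$, say that $f$ is *unimodal of order* $b$ if, for some measure $\nu$ on $(0,\infty)$,

$$f(x)=\int (R^2-x^2)_+^{b-1}\,\nu(dR)\qquad\text{for almost all }x.\tag{1.4}$$

Order 1 gives the usual notions. The classes grow as the order decreases, and order 0 may be read as no restriction. They are unaffected by changes of scale. The densities (1.4) are the scale mixtures of a symmetric beta density, which is U-shaped when $b<1$. Such mixtures are familiar from the study of spherical symmetry; see Kingman (1963) and Eaton (1981).

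The theorems are stated in Section 2. In outline, the estimator is consistent when

$$a+b\ge1 .$$

The two conditions of Freedman and Diaconis are the endpoints $(1,0)$ and $(0,1)$ of the segment $a+b=1$. At every interior point of this segment there are two converses. An $M$ which is not convex of order $a$ fails for some density of order $b$. A density which is not unimodal of order $b$ defeats some $M$ of order $a$.

Here are some examples; the details are in Section 3. The first concerns a standard family (Barron, 2019):

$$M_p(x)=\frac{(1+x^2)^{p/2}-1}{p},\qquad M_0(x)=\tfrac12\log(1+x^2).\tag{1.5}$$

For $p<1$, the $\psi$-function redescends to 0. The case $p=0$ is the Cauchy likelihood. In the examples, $s_n$ may be any positive constant, or any positive multiple of the sample MAD.

EXAMPLE 1.1. Let $p<1$ and $0<b<1$. If $p\ge 1-2b$, the $M_p$-estimator is consistent for every $f$ which is unimodal of order $b$, and every tuning constant. No moments are needed. If $p<1-2b$, it is inconsistent for some such $f$ and some tuning constant. The biweight fails in this way for every $b<1$.

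EXAMPLE 1.2. The density of $X$ is unimodal of order $\frac12$ just when $X$ is distributed as $R\cos\Theta$, with $\Theta$ uniform on the circle and independent of $R>0$. Thus $X$ is one coordinate of a rotation-invariant vector in the plane. Sinusoidal interference with arbitrary amplitude and uniform phase, plus independent normal noise, is of this form. These densities can have any number of modes. The Cauchy $M$-estimator is consistent for all of them, with any tuning constant. Every $M$ with this property grows at least as fast as a positive multiple of $\log x$.

EXAMPLE 1.3. Let $f$ be the average of two standard Cauchy densities, centered at $\pm m$, where $m>0$. Then $f$ is unimodal of order $b$ if and only if

$$m\le\tan\frac{\pi}{4b+2}.$$

The bound is $1/\sqrt3$ for $b=1$, is 1 for $b=\frac12$, and tends to infinity as $b\to0$.

EXAMPLE 1.4. Let $f$ be symmetric, Lipschitz, everywhere positive, and nonincreasing for large $x$. Then $f$ is unimodal of some positive order. Hence, for some $p<1$, the $M_p$-estimator is consistent at $f$ for all tuning constants.

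A formal calculation suggests where the definitions come from. The second derivative of $E\{M(X-t)\}$ at $t=0$ is

$$\int\psi' f=-\int\psi f'.$$

Convexity makes the first integrand nonnegative, and unimodality does the same for $-\psi f'$. In the variable $x^2$, the derivative can instead be split, with a fraction $a$ going to $\psi$ and a fraction $1-a$ to $f$. The two fractional derivatives are essentially $\mu$ and $\nu$. This calculation is only local, and it will be used for the converses. That the minimum at 0 is global comes from an exact cancellation, Lemma 3.2.

## 2. Positive results and converses.

A positive limiting scale can be absorbed into $M$, so it will be assumed throughout that

$$s_n\to1\quad\text{almost surely.}\tag{2.1}$$

The positive results require one of the following two conditions:

$$E\{M(cX)\}<\infty\quad\text{for some }c>1;\tag{2.2}$$

$$M(x+y)\le M(x)+M(y)+C\quad\text{for some finite }C\text{ and all }x,y.\tag{2.3}$$

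Condition (2.3) does not involve $f$. It holds whenever $M$ is concave on some half-line $[x_0,\infty)$; see Lemma 3.5. Under either condition,

$$H(t)=E\{M(X-t)-M(X)\}\tag{2.4}$$

is a well-defined even function with values in $(-\infty,\infty]$. The first theorem locates its minima. Given (1.3) and (1.4), let

$$\delta=\inf\{|R-r| : r\in\operatorname{supp}\mu,\ R\in\operatorname{supp}\nu\}.$$

THEOREM 2.1. *Let $0<a<1$ and $a+b=1$. Let $M$ be convex of order $a$ and $f$ unimodal of order $b$. Assume* (2.2) *or* (2.3). *Then $H$ is nondecreasing on $[0,\infty)$, and $H(t)=0$ if and only if $|t|\le\delta$.*

THEOREM 2.2. *Let $0<a,b\le1$. Let $M$ be convex of order $a$ and $f$ unimodal of order $b$. Assume* (2.2) *or* (2.3). *The $M$-estimator is consistent in each of the following cases.*

a) *$a+b=1$ and $\delta=0$. The condition on $\delta$ is automatic if $M$ is strictly convex of order $a$.*

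b) *$a+b>1$, and $M(x)>0$ for $x\neq0$.*

The next two theorems show that each class determines the other. Theorem 2.3 is the fractional counterpart of Lemma 3.5 in Freedman and Diaconis (1982), which characterizes strict convexity.

THEOREM 2.3. *Let $0<a<1$ and $a+b=1$.*

a) *Suppose $M$ is not convex of order $a$. Then there are a density $f$, unimodal of order $b$, and an $\varepsilon>0$, such that almost surely, for all large $n$, no minimizer of $S_n$ lies in $[-\varepsilon,\varepsilon]$. This $f$ can be taken infinitely differentiable, with compact support and a unique maximum at 0.*

b) *Let $s_n\equiv1$. The $M$-estimator is consistent for every compactly supported $f$ which is unimodal of order $b$ if and only if $M$ is strictly convex of order $a$.*

THEOREM 2.4. *Let $0<a<1$ and $a+b=1$. A symmetric density $f$ is unimodal of order $b$ if and only if the $M$-estimator is consistent at $f$ for every $M$ which is strictly convex of order $a$ and satisfies* (2.3). *If $f$ is not unimodal of order $b$, the offending $M$ can be taken infinitely differentiable, with $\psi$ redescending to 0.*

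There is a version for observations in $\mathbb R^d$. For a vector $x$, read $M(x)$ as $M(|x|)$, with the Euclidean norm. Call a density *elliptical of order* $b$ if it has the form

$$f(x)=\int (R^2-x^{\mathsf T}Ax)_+^{b-1}\,\nu(dR)$$

for some positive definite matrix $A$. The estimator (1.2) makes no use of $A$. Order 1 is the usual assumption of a nonincreasing density generator. For continuously differentiable $M$, define a function on the line by

$$M^*(x)=\int_0^{|x|}s^{d-1}\psi(s)\,ds.$$

THEOREM 2.5. *Let $0<a<1$ and $a+b=1$, and let $M$ be continuously differentiable.*

a) *If $M^*$ is strictly convex of order $a$, the $M$-estimator is consistent for every elliptical density of order $b$ for which* (2.2) *or* (2.3) *holds.*

b) *If $M^*$ is not convex of order $a$, the estimator is inconsistent for some infinitely differentiable, compactly supported elliptical density of order $b$, with $A$ the identity.*

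c) *For $p<1$, the $M_p$-estimator is consistent for all elliptical densities of order $b$ if and only if $d+p+2b\ge2$.*

REMARK. The converses are statements about classes. A particular pair $(M,f)$ whose orders add up to less than 1 may still give a consistent estimator. Also, the MAD of the density in Theorem 2.3 is not prescribed. So the failure occurs for some tuning constant, and there is no conflict with the results of Mizera (1994) for large ones.

## 3. Proofs.

For $c>0$, let $\kappa_c(u)=u_+^{c-1}/\Gamma(c)$. The beta integral gives

$$\kappa_c*\kappa_{c'}=\kappa_{c+c'}.\tag{3.1}$$

This and the other devices of fractional calculus used below are standard; see Samko, Kilbas and Marichev (1993). In the variable $u=x^2$, conditions (1.3) and (1.4) read

$$\psi(\sqrt u)=\int\kappa_a(u-v)\,\lambda(dv),\qquad f(\sqrt u)=\int\kappa_b(v-u)\,\lambda'(dv).\tag{3.2}$$

Here $\lambda$ and $\lambda'$ are constant multiples of the images of $\mu$ and $\nu$ under squaring. Let $\mathcal D_+$ be the set of nonnegative, infinitely differentiable functions with compact support in $(0,\infty)$, other than the zero function.

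LEMMA 3.1. a) *If $f$ is unimodal of order $b$, it is unimodal of every smaller positive order.*

b) *If $M$ is convex of order $a$, it is convex of every smaller positive order, and strictly so if $M(x)>0$ for $x\ne0$.*

c) *If $M$ is convex of order $a$, there is a $c>0$ such that $\psi(x)\ge cx^{2a-2}$ for almost all large $x$.*

PROOF. Claim a) and the first part of b) follow from (3.1), (3.2) and Tonelli's theorem. At order $a_0<a$, the measure $\lambda$ is replaced by the one with density $\kappa_{a-a_0}*\lambda$. If $M>0$ off the origin, then $0\in\operatorname{supp}\lambda$, so this density is positive on $(0,\infty)$. For c), observe that (1.3) gives $\psi(x)\ge x^{2a-2}\mu[0,x)$, and that $\mu\neq0$. □

For $t>0$, $r\ge0$ and $R>0$, let

$$K_\pm(t,r,R)=\int_{\pm y>r}(y^2-r^2)^{a-1}\{R^2-(y-t)^2\}_+^{b-1}\,dy .$$

These integrals may be infinite. Put $K=K_+-K_-$ when that makes sense.

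LEMMA 3.2. *Let $0<a<1$ and $a+b=1$. If $t<|R-r|$, then $K_+=K_-$. If $t\ge|R-r|$, then $K_-=0$. If $t>|R-r|$, then $K_+>0$.*

PROOF. The second factor of the integrand is positive exactly on $(t-R,t+R)$. If $t\ge|R-r|$, then $t-R\ge-r$, so $K_-=0$. If $t>|R-r|$, then $t+R>r$, so $K_+>0$. If $t<r-R$, the interval lies inside $(-r,r)$, and both integrals vanish.

There remains the case $t<R-r$. Now $K_-$ and $K_+$ are the integrals of $P^{a-1}Q^{b-1}$ over $I_-=(t-R,-r)$ and $I_+=(r,t+R)$, where

$$P(y)=y^2-r^2,\qquad Q(y)=R^2-(y-t)^2 .$$

For each $\ell>0$, the quadratic $P-\ell Q$ is positive at $t\pm R$ and negative at $\pm r$. It therefore has one simple root $y_-(\ell)$ in $I_-$, and one simple root $y_+(\ell)$ in $I_+$. So $\ell=P/Q$ maps each interval one-to-one onto $(0,\infty)$, with nonvanishing derivative $(P'-\ell Q')/Q$. Because $a+b=1$,

$$P^{a-1}Q^{b-1}=\ell^{a-1}/Q .$$

Changing variables,

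$$K_\pm=\int_0^\infty\frac{\ell^{a-1}\,d\ell}{|(P'-\ell Q')(y_\pm(\ell))|}.$$

The slopes of a quadratic at its two roots have the same absolute value, so $K_+=K_-$. □

The last identity is a form of a classical symmetry of Euler's hypergeometric integral. Its limiting case $r=0$ corresponds to the constancy of the equilibrium potential of an interval, for which see Pólya and Szegő (1931) and Riesz (1938).

PROOF OF THEOREM 2.1. The function $M(x+t)-M(x)$ is bounded below by $-M(x)$, and under (2.3) by $-M(t)-C$. So Fubini's theorem gives $H(t)=\int H_R(t)\,\nu(dR)$, where

$$H_R(t)=\int\{M(x+t)-M(x)\}(R^2-x^2)_+^{b-1}\,dx .$$

Let $t>0$. Write the difference in braces as $\int_0^t\psi(x+s)\,ds$, and substitute (1.3), recalling that $\psi$ is odd. The resulting triple integral converges absolutely, since $\int_0^t|\psi(x+s)|\,ds\le2M(R+t)$ for $|x|\le R$. Hence, for each $R$, the integrals $K_\pm(s,r,R)$ are finite for almost all $(s,r)$, and

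$$H(t)=\iint\int_0^tK(s,r,R)\,ds\,\mu(dr)\,\nu(dR).\tag{3.3}$$

By Lemma 3.2, the integrand vanishes for $s<|R-r|$ and is positive for $s>|R-r|$. So $H$ is nondecreasing. Moreover, $H(t)=0$ if and only if the open set $\{|R-r|<t\}$ is $\mu\times\nu$-null, that is, if and only if $t\le\delta$. □

The passage from $H$ to $S_n$ is standard. Part a) of the next lemma follows Wald (1949), and part b) is a variant of Proposition 1.1 in Freedman and Diaconis (1982).

LEMMA 3.3. *Let the observations lie in $\mathbb R^d$.*

a) *Assume* (2.2) *or* (2.3). *If $H(t)>0$ for all $t\ne0$, the $M$-estimator is consistent.*

b) *Assume* (2.3), *or that $X$ is bounded. If $H(t_1)<0$ for some $t_1$, there is an $\varepsilon>0$ such that almost surely, for all large $n$, no minimizer of $S_n$ has $|t|\le\varepsilon$.*

PROOF. Minimizers exist, since $S_n$ is continuous and is not increased by projecting $t$ onto the convex hull of the data. Let

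$$D(x,t,s)=M((x-t)/s)-M(x/s).$$

Under (2.2), $D\ge-M(cx)$ for $s$ near 1. Under (2.3), $|D|\le M(t/s)+C$.

For a), fix $t_0\ne0$. Let $D_U(x)$ be the infimum of $D(x,t,s)$ over a neighborhood $U$ of $(t_0,1)$. As $U$ shrinks, $E\{D_U(X)\}$ increases to $H(t_0)>0$. By the strong law and (2.1), almost surely for large $n$, $S_n(t)>S_n(0)$ throughout a fixed neighborhood of $t_0$. By compactness, it only remains to get the same inequality on a neighborhood of infinity.

Under (2.2), the argument just given applies there too. The limit of $E\{D_U(X)\}$ is $\sup M-E\{M(X)\}$, which is at least $H(t_0)>0$. If (2.2) fails, then $M$ is unbounded and (2.3) holds. Choose $L$ with $P(|X|\le L)>\frac23$. Eventually $\frac12<s_n<2$, and at least two thirds of the $X_i$ have $|X_i|\le L$. For these observations, $D\ge M(t/s_n)-2M(2L)-C$. For the others, $D\ge-M(t/s_n)-C$. Therefore

$$n^{-1}\{S_n(t)-S_n(0)\}\ge\tfrac13M(t/2)-2M(2L)-C,$$

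which is positive for large $|t|$.

For b), note that $D(X,t,s)$ is uniformly bounded when $t$ is bounded and $s$ is near 1. By dominated convergence, for small $\varepsilon$,

$$E\Big\{\sup_{|s-1|\le\varepsilon}D(X,t_1,s)\Big\}<E\Big\{\inf_{|t|\le\varepsilon,\ |s-1|\le\varepsilon}D(X,t,s)\Big\}.$$

Now apply the strong law. □

PROOF OF THEOREM 2.2. Case a) follows from Theorem 2.1 and Lemma 3.3. In case b), choose $a_0$ with $1-b<a_0<a$. By Lemma 3.1, $M$ is strictly convex of order $a_0$, and $f$ is unimodal of order $1-a_0$. So case a) applies. □

The converses come next. From here through the proof of Theorem 2.5, $0<a<1$ and $a+b=1$. For $\gamma\in\mathcal D_+$, let

$$g_\gamma(u)=\int_0^\infty\kappa_b(s)\gamma(u+s)\,ds,\qquad f_\gamma(x)=c_\gamma\, g_\gamma(x^2),$$

where $c_\gamma$ makes $f_\gamma$ a probability density. Then $f_\gamma$ is infinitely differentiable and unimodal of order $b$. It is positive on a bounded interval $(-\rho,\rho)$ and vanishes elsewhere.

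LEMMA 3.4. *If $\int_0^\infty x\,g_\gamma'(x^2)\,dM(x)\le0$ for all $\gamma\in\mathcal D_+$, then $M$ is convex of order $a$.*

PROOF. Let $\xi$ be the image under squaring of the measure $x\,dM(x)$ on $[0,\infty)$. The function $J=\kappa_b*\xi$ is nonnegative and locally integrable. By Fubini's theorem,

$$\int_0^\infty x\,g_\gamma'(x^2)\,dM(x)=\int g'_\gamma\,d\xi=\int\gamma'(v)J(v)\,dv .$$

The hypothesis thus says that $J$ has a nonnegative distributional derivative on $(0,\infty)$. So $J$ agrees almost everywhere with a nonnegative, nondecreasing function. That is, $\kappa_b*\xi=\kappa_1*\lambda$ for a locally finite measure $\lambda$ on $[0,\infty)$. Convolve with $\kappa_a$ to get

$$\kappa_1*\xi=\kappa_1*(\kappa_a*\lambda).$$

Hence $\xi$ has density $\kappa_a*\lambda$. As $dM$ has no atom at 0, it follows that $M$ is locally absolutely continuous, with $\psi(x)=2(\kappa_a*\lambda)(x^2)$ for almost all $x>0$. □

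PROOF OF THEOREM 2.3. For a), Lemma 3.4 provides a $\gamma$ such that, with $f=f_\gamma$,

$$H''(0)=\int Mf_\gamma''\,dx=-4c_\gamma\int_0^\infty x\,g_\gamma'(x^2)\,dM(x)<0 .$$

Since $H$ is smooth and even, $H(t_1)<0$ for some $t_1$.

To obtain a unique maximum, let $w$ be an infinitely differentiable, symmetric, unimodal density supported on $[-1,1]$, with $w''(0)<0$. Put

$$f(x)=(1-\eta)f_\gamma(x)+\eta\,w(x/\tau)/\tau .$$

This density is unimodal of order $b$. For $\tau\le1$, the second term contributes at most $\eta M(1+|t_1|)$ to $H(t_1)$. Fix $\eta>0$ so small that $H(t_1)$ stays negative for all such $\tau$. There are positive constants with $f_\gamma(x)\le f_\gamma(0)+c_1x^2$ everywhere and $w(x)\le w(0)-c_2x^2$ on $[-1,1]$. So for small $\tau$, the density $f$ has a unique maximum at 0. Lemma 3.3b completes the proof of a).

In b), sufficiency follows from Theorem 2.2. For necessity, in view of a), suppose (1.3) holds but the support of $\mu$ omits an interval. Choose $\gamma$ so that $\delta>0$ for $f=f_\gamma$. By Theorem 2.1, $H=0$ on $[-\delta,\delta]$. Let $\sigma^2$ be the variance of $M(X-\delta)-M(X)$.

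If $\sigma=0$, then $M(y+\delta)=M(y)$ for $0\le y\le\rho$. So $M$ vanishes on $[0,\rho+\delta]$, and $\delta$ minimizes $S_n$ for every $n$.

Suppose $\sigma>0$. Let $B_n=\sqrt n(F_n-F)$ be the empirical process, which vanishes off $[-\rho,\rho]$. For $|t|\le\delta$, integration by parts gives

$$Z_n(t):=n^{-1/2}\{S_n(t)-S_n(0)\}=-\int\{B_n(x+t)-B_n(x)\}\psi(x)\,dx .$$

Thus, for $\varepsilon\le\delta$,

$$\sup_{|t|\le\varepsilon}|Z_n(t)|\le2M(\rho+\delta)\sup_{|x-y|\le\varepsilon}|B_n(x)-B_n(y)| .$$

By the central limit theorem, $P\{Z_n(\delta)<-1\}$ tends to some $q>0$. By the asymptotic equicontinuity of $B_n$ (Donsker's theorem), $\varepsilon$ can be chosen so that, for large $n$, the left side of the last display exceeds 1 with probability less than $q/3$. Then, for large $n$, there is probability at least $q/3$ that no minimizer lies in $[-\varepsilon,\varepsilon]$. □

LEMMA 3.5. a) *If $M$ is concave on $[x_0,\infty)$ for some $x_0>0$, then* (2.3) *holds. This applies to $M_p$ for $p<1$.*

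b) *Let $p<1$ and $d+p>0$. In dimension $d$, the function $M_p^*$ is strictly convex of order $\min\{1,(d+p)/2\}$. In particular, for $-1<p<1$, $M_p$ is strictly convex of order $(1+p)/2$.*

PROOF. For a), it is enough to take $x,y\ge0$. Monotonicity and concavity give $M(x+x_0)-M(x)\le M(2x_0)$. This settles the case $y\le x_0$, with $C=M(2x_0)$. For $y>x_0$, add the inequality $M(x+y)-M(x+x_0)\le M(y)-M(x_0)$. Finally,

$$M_p''(x)=(1+x^2)^{p/2-2}\{1-(1-p)x^2\}$$

is negative for large $x$.

For b), put $\alpha=(d+p)/2$ and $\beta=1-p/2$. The derivative of $M_p^*$ at $\sqrt u$ is $u^{\alpha+\beta-1}(1+u)^{-\beta}$. If $\alpha\ge1$, this is strictly increasing. If $\alpha<1$, use

$$\int_0^u(u-v)^{\alpha-1}\,\frac{v^{\beta-1}}{(1+v)^{\alpha+\beta}}\,dv=B(\alpha,\beta)\,\frac{u^{\alpha+\beta-1}}{(1+u)^{\beta}}.$$

This identity reduces to the beta integral under the substitution $z=v(1+u)/\{u(1+v)\}$. □

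Now fix a symmetric density $f$, and let $g(u)=f(\sqrt u)$. For infinitely differentiable $\gamma$ with compact support in $(0,\infty)$, define

$$\Lambda(\gamma)=\int_0^\infty(\kappa_a*\gamma)'(u)\,g(u)\,du .$$

The integral converges, because $(\kappa_a*\gamma)'$ is smooth, vanishes near 0, and is $O(u^{a-2})$ at infinity.

LEMMA 3.6. *If $\Lambda(\gamma)\ge0$ for all $\gamma\in\mathcal D_+$, then $f$ is unimodal of order $b$.*

PROOF. A positive linear functional on test functions is given by a measure, so $\Lambda(\gamma)=\int\gamma\,d\lambda'$ for some $\lambda'$ on $(0,\infty)$. Fix $\phi\in\mathcal D_+$ and put $\gamma=\kappa_b*\phi$. Then $(\kappa_a*\gamma)'=\phi$ by (3.1). This $\gamma$ does not have compact support, and must be truncated.

Let $\chi$ be infinitely differentiable and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\gamma_N(v)=\gamma(v)\chi(v/N)$ and $e_N=\gamma-\gamma_N$. Then $e_N=0$ on $[0,N]$. Uniformly in $N\ge1$,

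$$e_N(v)=O(v^{b-1}),\qquad e_N'(v)=O(v^{b-2}).$$

So $(\kappa_a*e_N)'(u)$ vanishes for $u\le N$. For $u>N$, integration by parts on $[0,u/2]$ shows that it equals

$$\int_{u/2}^u\kappa_a(u-v)e_N'(v)\,dv+\kappa_a(u/2)e_N(u/2)+\int_0^{u/2}\kappa_a'(u-v)e_N(v)\,dv .$$

Each term is $O(u^{a+b-2})=O(1/u)$, uniformly in $N$. Also,

$$\int_N^\infty \frac{g(u)}{u}\,du=2\int_{\sqrt N}^\infty \frac{f(x)}{x}\,dx\to0 .$$

Hence $\Lambda(\gamma_N)\to\int\phi g$. On the other hand, by monotone convergence,

$$\Lambda(\gamma_N)\to\int\gamma\,d\lambda'=\int\phi(u)\int\kappa_b(v-u)\,\lambda'(dv)\,du .$$

Since $\phi$ was arbitrary, $f$ has the form (3.2). □

PROOF OF THEOREM 2.4. One direction is contained in Theorem 2.2. For the other, suppose $f$ is not unimodal of order $b$. By Lemma 3.6, $\Lambda(\gamma)<0$ for some $\gamma\in\mathcal D_+$. Let

$$M^\gamma(x)=\int_0^{|x|}(\kappa_a*\gamma)(y^2)\,dy .$$

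This function is infinitely differentiable and convex of order $a$. Its first two derivatives are bounded, and the first decreases to 0 for large $x$. Furthermore,

$$E\{(M^\gamma)''(X)\}=2\Lambda(\gamma)<0.$$

Put $M=M^\gamma+\eta M_{2a-1}$, with $\eta>0$ so small that $E\{M''(X)\}<0$. By Lemma 3.5, $M$ is strictly convex of order $a$ and satisfies (2.3). Its $\psi$-function tends to 0. Dominated convergence gives $H'(0)=0$ and $H''(0)=E\{M''(X)\}<0$. Now use Lemma 3.3b. □

PROOF OF THEOREM 2.5. For a), write $H=\int H_R\,\nu(dR)$ as before, with $R^2-x^{\mathsf T}Ax$ in place of $R^2-x^2$. By Lemma 3.3, it is enough to show that $H_R(t)>0$ for $t\neq0$. The function $H_R$ is continuously differentiable, and

$$\nabla H_R(t)=\int\psi(|y|)\frac{y}{|y|}\,\{R^2-(y-t)^{\mathsf T}A(y-t)\}_+^{b-1}\,dy .$$

We integrate along lines through the origin, as in Newton's argument for the attraction of a shell. Write $y=s\omega$, with $s$ real and $\omega$ on the unit sphere, so that $dy=\frac12|s|^{d-1}ds\,d\omega$. Put

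$$\alpha=\omega^{\mathsf T}A\omega,\qquad \zeta=\omega^{\mathsf T}At/\alpha,\qquad V=\zeta^2+(R^2-t^{\mathsf T}At)/\alpha .$$

The expression in braces is $\alpha\{V-(s-\zeta)^2\}$. With $\psi^*=(M^*)'$, it follows that

$$(At)^{\mathsf T}\nabla H_R(t)=\frac12\int\alpha^b\,\zeta\int_{-\infty}^\infty\psi^*(s)\{V-(s-\zeta)^2\}_+^{b-1}\,ds\,d\omega .\tag{3.4}$$

The inner integral converges absolutely, since $\psi^*$ is continuous. It vanishes if $V\le0$ or $\zeta=0$. Otherwise it equals

$$\operatorname{sgn}(\zeta)\int K(|\zeta|,r,\sqrt V)\,\mu(dr),$$

where $\mu$ represents $M^*$ in (1.3). Since $\mu$ has full support, Lemma 3.2 shows that the last integral is positive. So the integrand over $\omega$ in (3.4) is nonnegative. It is positive near $\omega=t/|t|$, because at that point $\zeta=|t|$ and $V=R^2/\alpha$.

Thus (3.4) is positive for all $t\ne0$. Consequently $H_R(e^{\tau A}t)$ is strictly increasing in $\tau$. It tends to $H_R(0)=0$ as $\tau\to-\infty$, so $H_R(t)>0$.

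For b), take $f(x)$ proportional to $g_\gamma(|x|^2)$. The Laplacian of $H$ at 0 is $-\int\nabla M\cdot\nabla f$, which is a negative multiple of $\int_0^\infty s\,g_\gamma'(s^2)\,dM^*(s)$. By Lemma 3.4 applied to $M^*$, this Laplacian is negative for some $\gamma$. Then $H$ takes negative values, and Lemma 3.3b applies.

For c), the inequality $d+p+2b\ge2$ says that $(d+p)/2\ge a$. If it holds, Lemmas 3.5 and 3.1b supply the hypotheses of a). If it fails, then $\psi^*(s)\sim s^{d+p-2}=o(s^{2a-2})$. So $M_p^*$ is not convex of order $a$, by Lemma 3.1c, and b) applies. □

VERIFICATION OF EXAMPLES 1.1 AND 1.2. A density of the form (1.4) is positive almost everywhere on a symmetric interval, possibly the whole line, and vanishes outside it. So $X$ and $|X|$ have unique medians, and the sample MAD converges almost surely to the population MAD, which is positive. Rescaling $M$ preserves (2.3) and strict convexity of any order, so (2.1) may be assumed. Example 1.1 for $M_p$ is now Theorem 2.5c with $d=1$. The biweight has $\psi(x)=0$ for large $x$. By Lemma 3.1c it is not convex of any positive order, and Theorem 2.3a applies.

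For Example 1.2, the density of $\cos\Theta$ is $\pi^{-1}(1-x^2)_+^{-1/2}$, which identifies the class. A sum of independent rotation-invariant vectors is rotation invariant, so normal noise may be added. To get many modes, give $R$ many atoms and make the noise small. Consistency is the case $p=0$, $b=\frac12$ of Example 1.1. By Theorem 2.3a, an $M$ which is consistent throughout the class must be convex of order $\frac12$. Then $\psi(x)\ge c/x$ for almost all large $x$, by Lemma 3.1c. □

VERIFICATION OF EXAMPLE 1.3. Let $z=1+im$ and $\varphi=\arctan m$. Then

$$\pi f(\sqrt u)=\operatorname{Re}\frac{z}{z^2+u}=b\int_u^\infty(v-u)^{b-1}G(v)\,dv,\qquad G(v)=\operatorname{Re}\frac{z}{(z^2+v)^{b+1}} .$$

The function $G$ is integrable. This is the only possible representation of order $b$. For $b=1$ that is clear. For $b<1$, integrating $f(\sqrt u)$ against $\kappa_{1-b}(u-u_0)$ recovers, by (3.1), the mass assigned to $(u_0,\infty)$.

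So $f$ is unimodal of order $b$ if and only if $G\ge0$. As $v$ runs from 0 to $\infty$, the argument of $z(z^2+v)^{-b-1}$ increases from $-(2b+1)\varphi$ to $\varphi$. Hence $G\ge0$ if and only if $(2b+1)\varphi\le\pi/2$. □

VERIFICATION OF EXAMPLE 1.4. If $L$ is the Lipschitz constant of $f$, then $|g(u+s)-g(u)|\le L\sqrt s$. Also, $g$ is bounded and tends to 0. Let $b<\frac12$ and $a=1-b$. For $\gamma\in\mathcal D_+$, integration by parts gives Marchaud's formula

$$(\kappa_a*\gamma)'(u)=\frac{b}{\Gamma(a)}\int_0^\infty\{\gamma(u)-\gamma(u-s)\}s^{-1-b}\,ds .$$

Restrict the integral to $s>\varepsilon$, integrate against $g$, transfer the shift to $g$, and let $\varepsilon\to0$. The result is

$$\Lambda(\gamma)=\frac{b}{\Gamma(a)}\int\gamma(u)\int_0^\infty\{g(u)-g(u+s)\}s^{-1-b}\,ds\,du .$$

Suppose $g$ is nonincreasing on $[U,\infty)$. The inner integral is then nonnegative for $u\ge U$. Choose $\eta>0$ with $g\ge2\eta$ on $[0,U]$, and then $T$ with $g\le\eta$ on $[T,\infty)$. For $u\le U$, the inner integral is at least

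$$T^{-b}\Big(\frac{\eta}{b}-\frac{L\sqrt T}{\frac12-b}\Big),$$

which is positive for small $b$. Now use Lemma 3.6 and Example 1.1. □

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

BARRON, J. T. (2019). A general and adaptive robust loss function. *Proc. IEEE/CVF Conf. Computer Vision and Pattern Recognition* 4331–4339.

CHACÓN, J. E., and FERNÁNDEZ SERRANO, J. (2024). Mode-based estimation of the center of symmetry. arXiv:2406.08241.

DAVIES, P. L. (1987). Asymptotic behaviour of $S$-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

EATON, M. L. (1981). On the projections of isotropic distributions. *Ann. Statist.* **9** 391–400.

FREEDMAN, D. A., and DIACONIS, P. (1982). On inconsistent $M$-estimators. *Ann. Statist.* **10** 454–461.

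HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KINGMAN, J. F. C. (1963). Random walks with spherical symmetry. *Acta Math.* **109** 11–53.

MIZERA, I. (1994). On consistent $M$-estimators: tuning constants, unimodality and breakdown. *Kybernetika* **30** 289–300.

PÓLYA, G., and SZEGŐ, G. (1931). Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* **165** 4–49.

RIESZ, M. (1938). Intégrales de Riemann–Liouville et potentiels. *Acta Sci. Math. (Szeged)* **9** 1–42.

SAMKO, S. G., KILBAS, A. A., and MARICHEV, O. I. (1993). *Fractional Integrals and Derivatives.* Gordon and Breach, Yverdon.

TATSUOKA, K. S., and TYLER, D. E. (2000). On the uniqueness of $S$-functionals and $M$-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
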